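# The exact price of domain selection in the Gaussian varying coefficient model

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain selection asks for an estimate of a varying coefficient that is exactly zero where the predictor has no effect. We determine how reliable these zeros can be at a given estimation risk. The errors are Gaussian, the design distribution and the error variance are known, and the coefficient lies in a known Sobolev ball of integer order $\beta\ge2$. We require the estimate to vanish on each zero interval $I$ except with probability about $\exp\{-\kappa N\rho(I)\}$, where $N\asymp n^{1/(2\beta+1)}$ and $\rho$ is a normalized length. For every $\kappa>0$, we find the exact asymptotic minimax risk under this requirement, in information-weighted integrated squared error. It equals Pinsker's unconstrained bound if and only if $\kappa$ is at most an explicit constant. As $\kappa\to\infty$, its ratio to the corresponding risk for component selection tends to two. In contrast, a method that selects within local windows of width $O(1/N)$ cannot have both the optimal rate and a vanishing selection error.

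**Keywords:** Domain selection; Error exponent; Local sparsity; Minimax lower bound; Pinsker's constant

## 1. Introduction

In the varying coefficient model (Hastie and Tibshirani, 1993), the effects of the predictors $\mathbf x=(x_1,\ldots,x_p)^\top$ change with an index $U\in[0,1]$:

$$Y=\mathbf x^\top\mathbf a(U)+\sigma(U)\varepsilon,\qquad \mathbf a=(a_1,\ldots,a_p)^\top. \tag{1}$$

Component selection decides whether a function $a_j$ is identically zero (Wang and Xia, 2009). Kong, Bondell and Wu (2015) studied domain selection, which looks for the regions where $a_j$ is zero, by adding a group SCAD penalty to a local linear fit. Their Theorem 2 states that, at a given point and for a given truth, zero coefficients are estimated as zero with probability tending to one. Their simulations report the integrated squared error together with "correctzero", the fraction of the zero region that is estimated as zero.

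Related methods include local adaptive group penalties (Brooks, Zhu and Lu, 2014), penalized splines (Tu, Park and Wang, 2020; Zhong, Zhang and Zhang, 2022) and soft thresholding (Yang et al., 2023). This literature gives consistency results and convergence rates, and Klopp and Pensky (2015) give minimax estimation rates for sparse varying coefficient models. To our knowledge, the best correctzero available at a given risk has not been determined.

For parameter vectors, selection and estimation are known to conflict. Leeb and Pötscher (2008) showed that sparse estimators have unbounded maximal scaled risk. The work closest to ours is Song and Cheng (2018), who relate the risk constant in the sparse normal means model to the polynomial decay of false discoveries.

For functions, the two tasks have separate sharp theories. Pinsker (1980) found the exact minimax risk over ellipsoids, and Golubev and Nussbaum (1990) treated Sobolev regression with nonuniform designs. Ermakov (1990, 2022) studied minimax detection by weighted quadratic statistics and the small error probabilities of such tests.

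In this paper, we find the exact trade-off between the two criteria of Kong, Bondell and Wu. We assume Gaussian errors, a known design distribution and variance, and a known Sobolev class. For twice differentiable coefficients, the selection error can be as small as $\exp(-cn^{1/5})$ with no loss even in Pinsker's constant. We identify the best such exponent, and the exact risk for every larger one. The answer depends on the fact that a minimal cover by intervals covers each point at most twice. A least favourable prior exploits this overlap, which makes domain selection more expensive than component selection.

Several tools are borrowed. The linear filter and Gaussian priors are Pinsker's, and quadratic tests of the kind we use go back to Ermakov (1990). Our change of measure is the one in the converse of Stein's lemma, used in the spirit of Brown and Low (1996). Twofold overlap of intervals also underlies the sharp maximal inequality of Grafakos and Montgomery-Smith (1997).

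Section 2 defines the criteria and the risk constant. Section 3 constructs the estimator, and Section 4 states the results. Section 5 evaluates the constants for $\beta=2$, and Section 6 concludes. Proofs are in the appendices.

## 2. Risk and selection error for the varying coefficient model

Suppose that $(U_i,\mathbf x_i,Y_i)$, $1\le i\le n$, are iid from (1), with $p$ fixed. We estimate $a_1$ and treat the other coefficients as unknown nuisance functions. Let $f$ be the density of $U$ and let $\boldsymbol\Omega(u)=E(\mathbf x\mathbf x^\top\mid U=u)$. The information for $a_1$ at $u$ is

$$J(u)=\frac{f(u)}{\sigma^2(u)\,[\boldsymbol\Omega(u)^{-1}]_{11}}.$$

Write $H^\beta$ for the $L^2$ Sobolev space on $[0,1]$. For $L,M>0$, define

$$\mathcal A=\{\mathbf a\in (H^1)^p:\ a_1\in H^\beta,\ \|a_1^{(\beta)}\|_2\le L,\ \|a_j\|_\infty+\|a_j'\|_2\le M\text{ for all }j\}.$$

The maximal risk of an estimator $\hat a$ is

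$$\mathcal R_n(\hat a)=\sup_{\mathbf a\in\mathcal A}E_{\mathbf a}\int_0^1(\hat a-a_1)^2J .$$

For $p=1$ and $\sigma=1$, this loss is the population version of the estimation error EE of Kong, Bondell and Wu. Put

$$A=\int_0^1J^{1/(2\beta)},\qquad \rho(I)=\frac1A\int_IJ^{1/(2\beta)},\qquad N=\{nL^2(A/\pi)^{2\beta}\}^{1/(2\beta+1)}.$$

Up to a constant, $N\rho(I)$ is the effective number of parameters on $I$. If $J$ is constant, $\rho(I)$ is the Lebesgue measure $|I|$.

For a closed interval $I$ of positive length, the selection error is

$$e_n(I)=\sup_{\mathbf a\in\mathcal A:\ a_1=0\text{ on }I}E_{\mathbf a}\frac{|\{u\in I:\hat a(u)\ne0\}|}{|I|}.$$

This is one minus the worst expected correctzero on $I$. A sequence of estimators has *selection exponent* $\kappa$ if, for every such interval $I\subset[0,1]$,

$$\limsup_{n\to\infty}N^{-1}\log e_n(I)\le-\kappa\rho(I). \tag{2}$$

False zeros need no separate criterion, because they contribute $\int_{\{\hat a=0\}}a_1^2J$ to the loss.

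### 2.1. The risk constant

For $0\le\tau\le1$, define

$$V=\int_0^1(1-t^\beta)^2dt=\frac{2\beta^2}{(\beta+1)(2\beta+1)},$$

$$\Lambda(\tau)=\int_0^1\left[-\log\{1-\tau(1-t^{2\beta})\}-\tau(1-t^{2\beta})\right]dt .$$

The function $\Lambda$ is continuous and strictly convex, with $\Lambda(1)=4\beta^2/(2\beta+1)$. For $\omega>0$ and $0<\tau\le1$, let

$$G_0=V\omega,\qquad G_m=\frac m\tau\{\omega\Lambda(\tau/m)+2\kappa\},\quad m=1,2.$$

For a nonempty set $\mathcal M\subset\{0,1,2\}$, put

$$R_{\mathcal M}(\kappa)=\inf_{\omega>0,\ 0<\tau\le1}\Big\{\omega^{-2\beta}+\max_{m\in\mathcal M}G_m\Big\},\qquad R(\kappa)=R_{\{0,1,2\}}(\kappa). \tag{3}$$

The index $m$ will count the selected intervals that cover a point. The case $\mathcal M=\{0\}$ gives Pinsker's constant in our normalization,

$$R_0=\frac{\beta\omega_0}{\beta+1},\qquad\text{attained only at }\ \omega_0=\left\{\frac{(\beta+1)(2\beta+1)}{\beta}\right\}^{1/(2\beta+1)}.$$

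## 3. Estimation by testing intervals

Our estimator tests whole intervals. It is zero on every accepted interval and is a blockwise Pinsker filter elsewhere. Fix $\kappa>0$ and a sequence $\ell_n\to0$ with $N\ell_n\to\infty$. The tuning constants are $\omega>0$, $D\ge1$ and $\tau,\eta\in(0,1)$.

Divide $[0,1]$ into $K=\lfloor N/D\rfloor$ blocks $B_1,\ldots,B_K$ of $\rho$-measure $1/K$. Let $(\phi_k,\gamma_k)$ be the Sobolev eigenfunctions and eigenvalues of Lemma 1. For an interval $P$, let $\phi_{Pk}$ be $\phi_k$ transported affinely to $P$, normalized in $L^2$, and extended by zero. We use the subscript $b$ when $P=B_b$. Put

$$t_k=\frac{\gamma_k^{1/(2\beta)}}{\pi D},\quad l_k=\{1-(t_k/\omega)^\beta\}_+,\quad r_k=\{1-(t_k/\omega)^{2\beta}\}_+,\quad c_{mk}=\frac{\tau r_k}m\ \ (m=1,2).$$

Choose $k_0$ such that $t_k^{2\beta}\ge1/\eta$ for $k>k_0$.

### 3.1. Algorithm

**Step 1.** Divide $[0,1]$ into bins of length $\delta=1/\lceil n^{2/3}\rceil$. In each bin, regress $Y$ on $\mathbf x$ by least squares. Let $Z(u)$ be the first fitted coefficient in the bin containing $u$. With $\epsilon_n$ from Lemma 2, define

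$$J_P=(1+\epsilon_n)^{-1}\min_PJ,\qquad y_{Pk}=\sqrt{nJ_P}\int Z\phi_{Pk}.$$

**Step 2.** A *candidate* is a closed interval $I$ with endpoints in $\{0,1/n,\ldots,1\}$ and $\rho(I)\ge\ell_n$. Among the blocks contained in $I$, call all but the first and last *inner*, and let $\nu(I)$ be their number. The rest of $I$ consists of two *end pieces*, each of $\rho$-measure between $1/K$ and $2/K$. For blocks and end pieces respectively, compute

$$T_b=\max_{m=1,2}T_{bm},\qquad T_{bm}=\frac12\sum_k\{c_{mk}y_{bk}^2+\log(1-c_{mk})\},$$

$$T^{\rm end}_P=\frac12\sum_{k\le k_0}\{\tau y_{Pk}^2+\log(1-\tau)\}.$$

**Step 3.** Let $z=1+\kappa N/K$. Accept $I$ if

$$\sum_{b\text{ inner}}(T_b-z)+\sum_{P\text{ end piece}}(T_P^{\rm end}-2z)\le0. \tag{4}$$

Set $\hat a=0$ on the union of the accepted candidates. Elsewhere, set

$$\hat a=\sum_{b,k}(nJ_b)^{-1/2}l_ky_{bk}\phi_{bk}.$$

We take $\hat a\equiv0$ when the design event $\mathcal D$ of Lemma 2 fails. We do the same for the finitely many $n$ that are too small for the construction, or for the bound (C.5) below.

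### 3.2. Tuning of the parameters

We choose $(\omega,\tau)$ close to a minimizer of (3), then $\eta$ small, and then $D$ large. Making these choices more accurate sufficiently slowly with $n$ gives the exact constant. They may depend on the design distribution, $\sigma$ and $\mathcal A$, but they use no knowledge of the zero regions.

## 4. Asymptotic properties

All results are proved under the following conditions.

**Conditions (A)**

(A1) The error $\varepsilon$ is standard normal and independent of $(U,\mathbf x)$.

(A2) The functions $f,\sigma,\boldsymbol\Omega$ are continuous on $[0,1]$, with $f,\sigma>0$ and $\boldsymbol\Omega$ positive definite. Also, $\sup_uE(\|\mathbf x\|^k\mid U=u)<\infty$ for every $k$.

(A3) The integer $\beta\ge2$, the constants $L$ and $M$, the function $\sigma$ and the distribution of $(U,\mathbf x)$ are fixed and known.

No condition is placed on the number of zero intervals or on the size of $a_1$ away from them.

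**Theorem 1.** *Every sequence of estimators with selection exponent $\kappa>0$ satisfies*

$$\liminf_{n\to\infty}\frac nN\mathcal R_n(\hat a)\ge R(\kappa).$$

*Without any selection requirement, the same bound holds with $R_0$ in place of $R(\kappa)$.*

Theorem 1 constrains only the expected correctzero on fixed intervals. The next theorem attains the bound with a stronger guarantee. The estimate vanishes on the whole interval, endpoints included, and the interval may shrink with $n$.

**Theorem 2.** *Let $\kappa>0$, $\ell_n\to0$ and $N\ell_n\to\infty$. The estimator of Section 3 can be tuned so that*

$$\lim_{n\to\infty}\frac nN\mathcal R_n(\hat a)=R(\kappa)$$

*and, for all $n$, all $\mathbf a\in\mathcal A$ and all intervals $I$ with $\rho(I)\ge\ell_n$ on which $a_1=0$,*

$$P_{\mathbf a}\{\hat a(u)\ne0\text{ for some }u\in I\}\le e^{-\kappa N\rho(I)}. \tag{5}$$

Component selection is the special case in which only $I=[0,1]$ is protected.

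**Theorem 3.** *If (2) and (5) are imposed only for $I=[0,1]$, the exact minimax constant is $R^c(\kappa)=\max\{R_0,R_{\{1\}}(\kappa)\}$.*

**Corollary 1.** *The equation $\Lambda(\tau)-\Lambda(\tau/2)=V\tau/2$ has a unique root $\tau_*\in(0,1)$. Put*

$$\kappa_*=\frac{\omega_0}2\{V\tau_*-\Lambda(\tau_*)\}>0.$$

(i) *$R(\kappa)=R_0$ if and only if $\kappa\le\kappa_*$.*

(ii) *For all sufficiently large $\kappa$, $R(\kappa)=4\kappa+\min_{\omega>0}\{\omega^{-2\beta}+2\Lambda(1/2)\omega\}$.*

(iii) *$R^c(\kappa)=R_0$ for some $\kappa>\kappa_*$, and $R^c(\kappa)=2\kappa+O(1)$ as $\kappa\to\infty$.*

Thus $R_0N/n$ is asymptotically the unconstrained minimax risk, and exact zeros are free precisely up to the exponent $\kappa_*$. This differs from the parametric setting of Leeb and Pötscher (2008), where even consistent selection makes the maximal scaled risk diverge.

The last result shows that pooling data over long intervals is necessary.

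**Theorem 4.** *Let $0<h\le1$ and $0<\epsilon\le1/16$. Suppose that, for each $u$, the event $\{\hat a(u)=0\}$ is determined by the observations with $|U_i-u|\le h$. If $E_{\mathbf 0}|\{u:\hat a(u)\ne0\}|\le\epsilon$, then*

$$\mathcal R_n(\hat a)\ge c\min\Big\{1,\frac{\log(1/\epsilon)}{nh}\Big\},$$

*where $c>0$ does not depend on $n$, $h$, $\epsilon$ or $\hat a$.*

With $h=1$, Theorem 4 applies to every estimator, so the optimal rate forces $\log(1/\epsilon)=O(N)$. With $h=O(1/N)$, the optimal rate forces the selection error to stay away from zero.

## 5. Example: twice differentiable coefficients

Let $\beta=2$, the usual setting for local linear fitting. Then $V=8/15$, $\omega_0=(15/2)^{1/5}$ and

$$\Lambda(\tau)=\sum_{k\ge2}\frac{\tau^k}k\prod_{i=1}^k\frac{4i}{4i+1}.$$

Numerical evaluation gives $R_0\approx0.998$, $\tau_*\approx0.573$ and $\kappa_*\approx0.088$. For large $\kappa$, $R(\kappa)\approx4\kappa+0.569$. Component selection remains free up to $\kappa\approx0.112$.

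Theorem 4 covers the estimator of Kong, Bondell and Wu with their Epanechnikov kernel and any deterministic bandwidth. The penalty may be deterministic or chosen by their local BIC. Suppose that its maximal risk is $O(n^{-4/5})$. If $h\asymp n^{-1/5}$, its expected correctzero at $\mathbf a=\mathbf 0$ does not tend to one. Under their bandwidth condition $h=o(n^{-1/7})$, its selection error on $[0,1]$ is at least $\exp\{-o(n^{2/35})\}$. Theorem 2 reaches $\exp(-\kappa_*N)$, with $N\asymp n^{1/5}$, and retains the optimal constant as well as the optimal rate.

## 6. Conclusion and Discussions

Under Conditions (A), formula (3) gives the exact minimax risk at every selection exponent. It shows how far selection consistency can be strengthened without cost, and how much harder it is to select domains than components.

The results are asymptotic, and $N$ grows slowly, so the estimator is best viewed as a benchmark. We make no claim about its pointwise limit distribution. Unknown designs, non-Gaussian errors and a multivariate index are not treated. The last would need a different argument, because twofold overlap is special to the line.

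## Appendix A. Lemmas

The first lemma is classical. Its functions are the eigenfunctions of $(-1)^\beta d^{2\beta}/du^{2\beta}$ under natural and clamped boundary conditions. See Naimark (1967, Chapter II) for the eigenvalue asymptotics.

**Lemma 1.** *There are smooth orthonormal bases $(\phi_k)$ and $(\psi_k)$ of $L^2[0,1]$, and nondecreasing nonnegative sequences $\gamma_k,\tilde\gamma_k\sim(\pi k)^{2\beta}$, with the following properties.*

(i) *For $g\in H^\beta$, $\int(g^{(\beta)})^2=\sum_k\gamma_k\langle g,\phi_k\rangle^2$.*

(ii) *Each $\psi_k$ and its first $\beta-1$ derivatives vanish at $0$ and $1$, and $\int\psi_k^{(\beta)}\psi_l^{(\beta)}=\tilde\gamma_k1\{k=l\}$.*

Consequently, for continuous $F$ with compact support in $[0,\infty)$,

$$D^{-1}\sum_kF(t_k)\to\int_0^\infty F\qquad(D\to\infty). \tag{A.1}$$

The same holds for $\tilde t_k=\tilde\gamma_k^{1/(2\beta)}/(\pi D)$.

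**Lemma 2.** *There are constants $0<\epsilon_n\to0$ and an event $\mathcal D$ determined by the design, with $P(\mathcal D^c)=O(1/n)$, such that the following holds on $\mathcal D$, conditionally on the design. The values of $Z$ on different bins are independent and normal. Uniformly in $\mathbf a\in\mathcal A$ and $u$, with $\bar a=EZ$,*

$$\|\bar a-a_1\|_2^2\le Cn^{-4/3},\qquad |n\delta J(u)\operatorname{Var}Z(u)-1|\le\epsilon_n .$$

In Lemmas 3 and 4, we condition on a design in $\mathcal D$ and fix the tuning constants. All bounds are uniform over such designs and over $\mathcal A$. Write $y_{Pk}=\theta_{Pk}+d_{Pk}+\xi_{Pk}$, according to $Z=a_1+(\bar a-a_1)+(Z-\bar a)$. Put $\zeta=d+\xi$ and $Q_P=\sum_kt_k^{2\beta}\theta_{Pk}^2$.

**Lemma 3.**

(i) *For a fixed family of intervals with disjoint interiors, $(\xi_{Pk})$ is centred Gaussian with covariance at most the identity, and $\sum_{P,k}d_{Pk}^2\le Cn^{-1/3}$.*

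(ii) *For fixed $k$, $\operatorname{Var}\xi_{bk}\to1$ uniformly in $b$. Moreover, $E\sup_P\xi_{Pk}^4\le C_k$, where $P$ ranges over intervals containing $B_b$ with $\rho(P)\le2/K$.*

(iii) *Uniformly over intervals with $1/K\le\rho(P)\le2/K$,*

$$Q_P=\{1+o(1)\}\{K\rho(P)\}^{2\beta}\frac N{L^2}\int_P(a_1^{(\beta)})^2.$$

Define the block losses $\mathcal L_{b0}=\sum_k(l_ky_{bk}-\theta_{bk})^2$ and $\mathcal L_{b1}=\mathcal L_{b2}=\|\theta_b\|^2$. Let

$$\Gamma_0=\sum_kl_k^2,\qquad \Gamma_m=\frac m\tau\Big[\sum_k\{-\log(1-c_{mk})-c_{mk}\}+2z\Big],\quad m=1,2.$$

**Lemma 4.** *There are random variables $W_b\ge0$ such that, simultaneously for $m=0,1,2$,*

$$(1-\eta)\mathcal L_{bm}\le\omega^{-2\beta}Q_b+\frac{2m}\tau(T_b-z)+\Gamma_m+W_b. \tag{A.2}$$

*They satisfy $EW_b\le C\sqrt D+4/\eta+o(1)$, with $C$ depending only on $\beta$ and $\omega$. For every end piece $P$, and a constant $C'$ independent of $n$,*

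$$(1-\eta)\|\theta_P\|^2\le\eta Q_P+\frac2\tau(T_P^{\rm end}-2z)+C'\Big(1+\sum_{k\le k_0}\zeta_{Pk}^2\Big). \tag{A.3}$$

The last lemma supplies the least favourable prior. A *type* is a pair $(m,s)$, where $m\in\{0,1,2\}$ and $s\ge0$ is continuous with compact support in $[0,\infty)$. Its value, roughness and divergence are

$$v=\begin{cases}\int s/(1+s),&m=0,\\ \int s,&m=1,2,\end{cases}\qquad q=\int t^{2\beta}s(t)\,dt,\qquad \chi=\frac12\int\{s-\log(1+s)\}.$$

**Lemma 5.** *Let $\mathcal M$ be $\{0\}$, $\{1\}$ or $\{0,1,2\}$. Let $\kappa>0$ and $R'<R_{\mathcal M}(\kappa)$. There are finitely many types $(m_i,s_i)$ with $m_i\in\mathcal M$, and positive weights $w_i$ summing to one, such that*

$$\sum_iw_iv_i>R',\qquad\sum_iw_iq_i<1,\qquad\sum_iw_im_i(\chi_i-\kappa)<0. \tag{A.4}$$

*The last inequality is omitted when $\mathcal M=\{0\}$.*

## Appendix B. Proof of Lemmas

**Proof of Lemma 2.** For a bin $\Delta$, let $\mathbf S=\sum_{U_i\in\Delta}\mathbf x_i\mathbf x_i^\top$. Let $\mathcal D$ be the event that $\|\mathbf S-E\mathbf S\|\le n^{-1/12}n\delta$ for every bin. Rosenthal's inequality gives $E\|\mathbf S-E\mathbf S\|^{20}\le C(n\delta)^{10}$. Each bin therefore fails with probability $O(n^{-5/3})$, and $P(\mathcal D^c)=O(1/n)$.

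On $\mathcal D$, we have $\mathbf S/(n\delta)=f(u)\boldsymbol\Omega(u)+o(1)$, uniformly over bins and $u\in\Delta$. With (A1) and the continuity of $\sigma$, this gives the claims about normality, independence and variance. For $u\in\Delta$,

$$|\bar a(u)-a_1(u)|\le\|\mathbf S^{-1}\|\operatorname{tr}(\mathbf S)\max_{U_i\in\Delta}\|\mathbf a(U_i)-\mathbf a(u)\|\le C\Big(\delta\int_\Delta\|\mathbf a'\|^2\Big)^{1/2}.$$

Squaring and integrating gives $\|\bar a-a_1\|_2^2\le C\delta^2$. ∎

**Proof of Lemma 3.** (i) For $g\in L^2$, independence and the Cauchy–Schwarz inequality in each bin give

$$\operatorname{Var}\int(Z-\bar a)g\le(1+\epsilon_n)\int\frac{g^2}{nJ}. \tag{B.1}$$

Apply this to linear combinations of the functions $\sqrt{nJ_P}\,\phi_{Pk}$. The bound on $d$ follows from Bessel's inequality and Lemma 2.

(ii) Let $\Pi$ be the orthogonal projection onto functions that are constant on bins. Lemma 2 gives $\operatorname{Var}\xi_{bk}=\{1+o(1)\}\|\Pi\phi_{bk}\|_2^2$. The total variation of $\phi_{bk}$ is $O(\sqrt K)$, so $\|\phi_{bk}-\Pi\phi_{bk}\|_2^2=O(\delta K)\to0$.

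Next, on the union of $B_b$ and its neighbours, let $F(u)$ be the integral of $Z-\bar a$ from the left endpoint to $u$. This process is piecewise linear, with independent centred Gaussian increments over different bins. Doob's inequality and (B.1) give $E\sup F^4\le C(nK)^{-2}$. Integration by parts gives $|\xi_{Pk}|\le C_k\sqrt{nK}\sup|F|$ for all the intervals in question.

(iii) Rescaling Lemma 1(i) gives

$$Q_P=(\pi D)^{-2\beta}nJ_P|P|^{2\beta}\int_P(a_1^{(\beta)})^2.$$

Now use $J_P|P|^{2\beta}\sim\{A\rho(P)\}^{2\beta}$, $n(A/\pi)^{2\beta}=N^{2\beta+1}/L^2$ and $N/D\sim K$. ∎

**Proof of Lemma 4.** We drop the subscript $b$. Put $g_k=(1-l_k)\theta_k$, so that $\|g\|^2\le\omega^{-2\beta}Q$. Write

$$\sum_kl_kg_k\zeta_k=\|g\|X,\qquad\sum_kr_k\theta_k\zeta_k=\|\theta\|X',$$

where $X$ and $X'$ are linear forms in $\zeta$ whose nonrandom coefficient vectors have norm at most one. By Lemma 3(i), their second moments are at most 2 for large $n$. Define

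$$W=\Big|\sum_kl_k^2(\zeta_k^2-1)\Big|+\Big|\sum_kr_k(\zeta_k^2-1)\Big|+\frac{X^2+X'^2}\eta .$$

Each sum has $k_1=\#\{k:t_k<\omega\}=O(D)$ terms, with weights in $[0,1]$. Replacing $\zeta$ by $\xi$ changes it by $o(1)$ in $L^1$. By Lemma 3, it then has mean $o(1)$ and variance at most $2k_1$. This proves the bound on $EW$.

Expanding the square gives $\mathcal L_0\le(1+\eta)\|g\|^2+\Gamma_0+W$, which implies (A.2) for $m=0$. For $m=1,2$, we have the identity

$$\frac{2m}\tau(T_{m}-z)+\Gamma_m=\sum_kr_k\theta_k^2+2\|\theta\|X'+\sum_kr_k(\zeta_k^2-1).$$

Since $r_k\ge1-(t_k/\omega)^{2\beta}$, the right side is at least $(1-\eta)\|\theta\|^2-\omega^{-2\beta}Q-W$. As $T\ge T_m$, this proves (A.2).

For an end piece, use $(1-\eta)\theta_{Pk}^2\le y_{Pk}^2+\zeta_{Pk}^2/\eta$ for $k\le k_0$, and $\sum_{k>k_0}\theta_{Pk}^2\le\eta Q_P$. Since $z$ is bounded in $n$, (A.3) follows. ∎

**Proof of Lemma 5.** Put $\lambda=\omega^{-2\beta}$ and $\mu=2/\tau\ge2$. We first show that

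$$\sup_s\{v-\lambda q-\mu m(\chi-\kappa)\}=G_m. \tag{B.2}$$

For $x>0$ and $c<1$, elementary calculus gives

$$\sup_{s\ge0}\Big(\frac s{1+s}-xs\Big)=(1-\sqrt x)_+^2,\qquad \sup_{s\ge0}\{cs-s+\log(1+s)\}=-\log(1-c_+)-c_+.$$

Apply the first formula with $x=\lambda t^{2\beta}$ when $m=0$. Apply the second with $c=(\tau/m)(1-\lambda t^{2\beta})$ when $m=1,2$. Integration gives the upper bound in (B.2). Truncating the pointwise maximizers at increasing heights gives admissible functions $s$, and monotone convergence gives equality.

The supremum in (B.2) is infinite if $\lambda=0$ and $\mu\ge0$: take $s$ small and constant on a long interval. It is also infinite if $m=1$ and $0\le\mu<2$: take $s$ large and supported where $1-\lambda t^{2\beta}>\mu/2$.

Now let $1\in\mathcal M$, and suppose that (A.4) has no solution. The convex hull of the points $(v,q,m(\chi-\kappa))$ then misses the open convex set $(R',\infty)\times(-\infty,1)\times(-\infty,0)$. By separation, there are $\alpha,\lambda,\mu\ge0$, not all zero, such that every type with $m\in\mathcal M$ satisfies

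$$\lambda+\alpha v-\lambda q-\mu m(\chi-\kappa)\le\alpha R'.$$

If $\alpha=0$, the type $(1,0)$ gives $\lambda+\mu\kappa\le0$, which is impossible. We may therefore take $\alpha=1$. The preceding paragraph forces $\lambda>0$ and $\mu\ge2$. Then (B.2) gives $R_{\mathcal M}(\kappa)\le R'$, a contradiction.

For $\mathcal M=\{0\}$, omit the third coordinate and use the type $(0,0)$. ∎

## Appendix C. Proof of Theorems and Corollary

**Proof of Theorem 1.** Fix $0<R'<R(\kappa)$, and take types and weights from Lemma 5.

*Step 1: overlapping intervals.* Let $w^{(m)}$ be the total weight of the types with $m_i=m$. For an integer $H$, put $\alpha=(1+w^{(2)}/H)^{-1}$. Divide $[0,1]$ into consecutive, possibly degenerate, intervals

$$\mathsf O,\ \mathsf C_0,\ \mathsf S_1,\ \mathsf C_1,\ \ldots,\ \mathsf S_H,\ \mathsf C_H,$$

with $\rho(\mathsf O)=\alpha w^{(0)}$, $\rho(\mathsf S_r)=\alpha w^{(1)}/H$ and $\rho(\mathsf C_r)=\alpha w^{(2)}/H$.

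Divide $\mathsf O$ into *cells*, one for each type with $m_i=0$, with $\rho$-measures proportional to $w_i$. Do the same for each $\mathsf S_r$ using the types with $m_i=1$, and for each $\mathsf C_r$ using those with $m_i=2$. The total measure $w_i'$ of the cells of type $i$ tends to $w_i$ as $H\to\infty$. Fix $H$ so large that

$$\sum_iw_i'v_i>R',\qquad\sum_iw_i'q_i<1. \tag{C.1}$$

The intervals $I_r=\mathsf C_{r-1}\cup\mathsf S_r\cup\mathsf C_r$, $1\le r\le H$, have positive length and cover the complement of $\mathsf O$. Type $i$ occupies measure $\alpha w_im_i/H$ in each of them. Hence (A.4) gives

$$\bar\chi:=\frac\alpha H\sum_iw_im_i\chi_i<\kappa\rho(I_r). \tag{C.2}$$

By (A.1), we can fix $D$ so large that (C.1) and (C.2) remain true when each integral $\int F$ defining $v_i,q_i,\chi_i$ is replaced by $D^{-1}\sum_kF(\tilde t_k)$. From now on, these symbols denote the sums.

*Step 2: the prior.* Use the $K=\lfloor N/D\rfloor$ blocks of Section 3. If $B_b$ is contained in a cell of type $i$, draw $\theta_{bk}\sim N(0,s_i(\tilde t_k))$, independently over $b$ and $k$. On the remaining $O(1)$ blocks, put $\theta_{bk}=0$. We retain only the coordinates with positive variance. Each block has a bounded number of them.

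Let $u_b$ be the midpoint of $B_b$ and let $\mathbf e_1$ be the first unit vector. With $\psi_{bk}$ defined like $\phi_{bk}$, put

$$\mathbf a=\sum_{b,k}\frac{\theta_{bk}\psi_{bk}}{\sqrt{nJ(u_b)}}\,\mathbf g_b,\qquad \mathbf g_b=\frac{\boldsymbol\Omega(u_b)^{-1}\mathbf e_1}{[\boldsymbol\Omega(u_b)^{-1}]_{11}}.$$

The first coordinate of $\mathbf g_b$ is one. Write $\mathbb P$ for the joint law of $\theta$ and the data.

By Lemma 1(ii), every $a_j$ lies in $H^\beta$. The scaling in Lemma 3(iii) and the law of large numbers give

$$\|a_1^{(\beta)}\|_2^2=\{1+o(1)\}\frac{L^2}N\sum_{b,k}\tilde t_k^{2\beta}\theta_{bk}^2=L^2\sum_iw_i'q_i+o_{\mathbb P}(1).$$

Also $a_j(0)=0$, so $\|a_j\|_\infty^2\le\|a_j'\|_2^2=O_{\mathbb P}(N^3/n)=o_{\mathbb P}(1)$, because $\beta\ge2$. Thus $\mathbb P(\mathbf a\in\mathcal A)\to1$.

Given the design, the vector $(Y_i/\sigma(U_i))_i$ equals $\mathbf X\theta$ plus standard Gaussian noise, where

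$$X_{i,bk}=\frac{\psi_{bk}(U_i)\,\mathbf x_i^\top\mathbf g_b}{\sigma(U_i)\sqrt{nJ(u_b)}}.$$

The matrix $\mathbf X^\top\mathbf X$ is block diagonal. At $u_b$, we have $f\,\mathbf g_b^\top\boldsymbol\Omega\mathbf g_b/\sigma^2=J$, so the expectations of its diagonal blocks tend uniformly to identity matrices. These blocks contain $O(N)$ entries in total, each of variance $O(N/n)$. Since $N^2/n\to0$,

$$\|\mathbf X^\top\mathbf X-\mathbf I\|_{\rm op}=o_{\mathbb P}(1). \tag{C.3}$$

*Step 3: the estimator must vanish on most of $I_r$.* Fix $r$. Split $\theta$ into the coordinates $\theta^{\rm in}$ belonging to blocks in $I_r$ and the remaining coordinates $\theta^{\rm out}$. Let $\mathbf a^{\rm out}$ be obtained by setting $\theta^{\rm in}=0$. It vanishes on $I_r$, and it belongs to $\mathcal A$ whenever $\mathbf a$ does.

Let $\mathbb Q$ be the law of $(\theta^{\rm out},\text{data})$ when the data are generated from $\mathbf a^{\rm out}$. Let $\mathrm{LR}$ be the density of the corresponding marginal of $\mathbb P$ with respect to $\mathbb Q$. Given the design and $\theta^{\rm out}$, it compares centred normal vectors with covariances $\mathbf I+\mathbf X_{\rm in}\boldsymbol\Sigma\mathbf X_{\rm in}^\top$ and $\mathbf I$, where $\boldsymbol\Sigma$ is the prior covariance of $\theta^{\rm in}$. Hence, under $\mathbb P$,

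$$\log\mathrm{LR}=\frac12\sum_j\{\varrho_jZ_j^2-\log(1+\varrho_j)\}.$$

Here the $Z_j$ are conditionally iid standard normal, and the $\varrho_j$ are the eigenvalues of $\boldsymbol\Sigma^{1/2}\mathbf X_{\rm in}^\top\mathbf X_{\rm in}\boldsymbol\Sigma^{1/2}$. By (C.3), the ordered $\varrho_j$ equal the ordered prior variances up to a uniform factor $1+o_{\mathbb P}(1)$. Chebyshev's inequality gives $N^{-1}\log\mathrm{LR}\to\bar\chi$ in probability.

Consider the event

$$F_r=\{\mathbf a^{\rm out}\in\mathcal A,\ |\{u\in I_r:\hat a(u)\ne0\}|>1/n\}.$$

Markov's inequality gives $\mathbb Q(F_r)\le ne_n(I_r)$. By (C.2), we can choose $\chi'\in(\bar\chi,\kappa\rho(I_r))$. Then (2) and $\log n=o(N)$ give

$$\mathbb P(F_r)\le\mathbb P(\log\mathrm{LR}>\chi'N)+e^{\chi'N}ne_n(I_r)\to0.$$

Thus, with probability tending to one, $|a_1|\le M$, and $\hat a=0$ on $\bigcup_rI_r$ outside a set of measure at most $H/n$. That set contributes $O(1)$ to $n\int a_1^2J$. The law of large numbers now gives

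$$\frac nN\int_{\mathsf O^c}(\hat a-a_1)^2J\ge\sum_{i:m_i\ge1}w_i'v_i-o_{\mathbb P}(1). \tag{C.4}$$

*Step 4: the loss on $\mathsf O$.* We may assume that $\hat a\in L^2$, since otherwise the loss is infinite. Put $\hat\theta_{bk}=\sqrt{nJ(u_b)}\int\hat a\psi_{bk}$. Bessel's inequality gives

$$n\int_{\mathsf O}(\hat a-a_1)^2J\ge\{1-o(1)\}\|\hat\theta_{\mathsf O}-\theta_{\mathsf O}\|^2.$$

The posterior of $\theta_{\mathsf O}$ is normal with covariance $(\boldsymbol\Sigma_{\mathsf O}^{-1}+\mathbf X_{\mathsf O}^\top\mathbf X_{\mathsf O})^{-1}$. This matrix has $O(N)$ bounded eigenvalues. By (C.3), its trace is $N\sum_{i:m_i=0}w_i'v_i+o_{\mathbb P}(N)$.

By Anderson's (1955) inequality, a ball of given radius has the largest Gaussian probability when it is centred at the mean. Applying this to the posterior, and then Chebyshev's inequality, gives

$$\frac nN\int_{\mathsf O}(\hat a-a_1)^2J\ge\sum_{i:m_i=0}w_i'v_i-o_{\mathbb P}(1).$$

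Together with (C.1) and (C.4), this shows that

$$\mathbb P\Big\{\mathbf a\in\mathcal A,\ \int(\hat a-a_1)^2J>R'N/n\Big\}\to1.$$

Hence $\mathcal R_n(\hat a)\ge\{1-o(1)\}R'N/n$, and we let $R'\uparrow R(\kappa)$.

For the unconstrained bound, use Lemma 5 with $\mathcal M=\{0\}$. Then $\mathsf O=[0,1]$, and Step 3 is not needed. ∎

**Proof of Theorem 2.** Fix the tuning constants. On $\mathcal D^c$ the estimator is zero, so this event causes no selection error and contributes $O(1/n)$ to the risk. We condition on a design in $\mathcal D$.

*Step 1: selection.* Let $a_1=0$ on $I$, where $\rho(I)\ge\ell_n$. Let $I^+$ be the smallest candidate containing $I$. On $I^+\setminus I$, we have $|a_1|\le Mn^{-1/2}$, so $n\int_{I^+}a_1^2\le2M^2/n$. By Lemma 3(i), the vector $y$ of coefficients used to test $I^+$ is Gaussian, with covariance at most the identity and $\|Ey\|^2\le Cn^{-1/3}$.

For any weights $c_j\in[0,\tau]$ and all large $n$,

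$$E\exp\Big[\frac12\sum_j\{c_jy_j^2+\log(1-c_j)\}\Big]\le\exp\Big\{\frac{\|Ey\|^2}{2(1-\tau)}\Big\}\le2. \tag{C.5}$$

For identity covariance, this is a direct Gaussian integral. The general case follows by adding independent Gaussian noise and applying Jensen's inequality.

Write $\nu=\nu(I^+)$. Bound each $e^{T_b}$ by $e^{T_{b1}}+e^{T_{b2}}$, and apply (C.5) to the resulting $2^\nu$ products. Markov's inequality gives

$$P\{I^+\text{ is rejected}\}\le2^{\nu+1}e^{-z(\nu+4)}\le e^{-\kappa N(\nu+4)/K}\le e^{-\kappa N\rho(I)}.$$

If $I^+$ is accepted, then $\hat a=0$ on $I$. This proves (5).

*Step 2: a twofold cover.* Choose a minimal subfamily of the accepted candidates that has the same union. If three intervals share a point, one lies in the union of the other two. Every point therefore belongs to at most two members of the subfamily, which consequently has at most $2/\ell_n$ members.

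Let $m_b\in\{0,1,2\}$ count the members in which $B_b$ is inner. Let $\mathcal P$ be the list of all their end pieces. Summing (4) over the subfamily gives

$$\sum_bm_b(T_b-z)+\sum_{P\in\mathcal P}(T_P^{\rm end}-2z)\le0. \tag{C.6}$$

If $m_b\ge1$, the estimator vanishes on $B_b$. If $m_b=0$, it agrees with the linear filter almost everywhere on $B_b$, except on end pieces, where it vanishes. Hence

$$n\int(\hat a-a_1)^2J\le\{1+o(1)\}\Big(\sum_b\mathcal L_{bm_b}+\sum_{P\in\mathcal P}\|\theta_P\|^2\Big).$$

The inequalities of Lemma 4 hold for every outcome, so they apply to the random choices $m_b$ and $\mathcal P$. By (C.6), the test statistics make a nonpositive total contribution. The sum in parentheses, multiplied by $1-\eta$, is therefore at most

$$\omega^{-2\beta}\sum_bQ_b+\eta\sum_{P\in\mathcal P}Q_P+K\max_m\Gamma_m+\sum_bW_b+C'\sum_{P\in\mathcal P}\Big(1+\sum_{k\le k_0}\zeta_{Pk}^2\Big). \tag{C.7}$$

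*Step 3: the risk.* Lemma 3(iii) and the twofold overlap give

$$\sum_bQ_b\le\{1+o(1)\}N,\qquad\sum_{P\in\mathcal P}Q_P\le\{2\cdot4^\beta+o(1)\}N.$$

For the last term of (C.7), note that $\#\mathcal P\le4/\ell_n=o(N)$. Bessel's inequality and the twofold overlap also give $\sum_{P\in\mathcal P}\|d_P\|^2=o(1)$.

Let $\Xi_b$ be the supremum of $\sum_{k\le k_0}\xi_{Pk}^2$ over the intervals in Lemma 3(ii). Every end piece contains a block, and every block lies in at most two listed end pieces. The Cauchy–Schwarz inequality yields

$$E\sum_{P\in\mathcal P}\sum_{k\le k_0}\xi_{Pk}^2\le\Big(\frac8{\ell_n}\sum_bE\Xi_b^2\Big)^{1/2}=O\big(\sqrt{N/\ell_n}\big)=o(N).$$

It follows that

$$\limsup_n\frac nN\mathcal R_n(\hat a)\le\frac1{1-\eta}\Big\{\omega^{-2\beta}+2\cdot4^\beta\eta+\frac{\max_m\Gamma_m+C\sqrt D+4/\eta}D\Big\},$$

where $z$ in $\Gamma_m$ is replaced by its limit $1+\kappa D$. By (A.1), $\Gamma_m/D\to G_m$ as $D\to\infty$. By continuity, restricting (3) to $\tau<1$ does not change the infimum.

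For each integer $j$, there is thus a tuning that satisfies (5) for all $n$ and has normalized risk at most $R(\kappa)+1/j$ for all $n\ge n_j$. Take $n_j$ increasing, and use the $j$th tuning for $n_j\le n<n_{j+1}$. The resulting estimator satisfies (5), hence also (2), and Theorem 1 supplies the matching lower limit. ∎

**Proof of Theorem 3.** The lower bound $R_0$ is part of Theorem 1. For the lower bound $R_{\{1\}}(\kappa)$, repeat its proof with $\mathcal M=\{1\}$ and $H=1$. The only interval used is then $I_1=[0,1]$.

For the upper bound, set $\hat a\equiv0$ if $\sum_b(T_b-z)\le0$. Otherwise, use the linear filter of Section 3 with cutoff $\omega_0$. Treat $\mathcal D^c$ and small $n$ as before. When $a_1\equiv0$, (C.5) bounds the selection error by $2^{K+1}e^{-zK}\le e^{-\kappa N}$ for large $n$.

On acceptance, sum (A.2) over all blocks with $m=1$. On rejection, sum it with $m=0$ and $\omega=\omega_0$. In both cases, bound the remainder by the sum of the two sets of variables $W_b$. Letting $n\to\infty$, $D\to\infty$ and $\eta\to0$ in this order bounds the normalized risk by $\max\{\omega^{-2\beta}+G_1,R_0\}$. Optimize over $(\omega,\tau)$, and let the tuning vary slowly with $n$ as before. ∎

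**Proof of Corollary 1.** The power series of $\Lambda$ starts at $\tau^2$ and has positive coefficients. Hence $\{\Lambda(\tau)-\Lambda(\tau/2)\}/\tau$ increases strictly from zero. Its value at one is at least $\Lambda(1)/2>V/2$. This proves that $\tau_*$ exists and is unique.

The function $\Psi(\tau)=V\tau-\Lambda(\tau)$ is strictly concave, with $\Psi(0)=0$ and $\Psi(\tau_*)=\Psi(\tau_*/2)$. It therefore increases on $[0,\tau_*/2]$ and decreases on $[\tau_*,1]$. Consequently,

$$\max_{0<\tau\le1}\min\{\Psi(\tau),\Psi(\tau/2)\}=\Psi(\tau_*)>0. \tag{C.8}$$

(i) For $\kappa>0$, the infimum defining $R(\kappa)$ is attained, because the objective diverges as $\omega\to0$, $\omega\to\infty$ or $\tau\to0$. It equals $R_0$ exactly when, at $\omega=\omega_0$, some $\tau$ gives $G_1,G_2\le G_0$. These inequalities say that $2\kappa\le\omega_0\Psi(\tau/m)$ for $m=1,2$. Now apply (C.8).

(ii) In the variables $\lambda=\omega^{-2\beta}$ and $\mu=2/\tau$, (B.2) shows that

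$$\lambda+G_2=\lambda+\mu\lambda^{-1/(2\beta)}\Lambda(1/\mu)+2\mu\kappa$$

is jointly convex on $\lambda>0$, $\mu\ge2$. Let $\lambda_1$ minimize it on the line $\mu=2$. This point does not depend on $\kappa$. For large $\kappa$, the derivative in $\mu$ at $(\lambda_1,2)$ is positive, so this point is a global minimizer. For large $\kappa$, we also have $G_2\ge\max(G_0,G_1)$ there. The stated formula follows.

(iii) Take $\omega=\omega_0$ and $\tau\in(\tau_*/2,\tau_*)$. Then $\Psi(\tau)>\Psi(\tau_*)$, so $G_1\le G_0$ for some $\kappa>\kappa_*$. For this $\kappa$, $R^c(\kappa)=R_0$. Finally, $2\kappa\le R_{\{1\}}(\kappa)\le2\kappa+1+\Lambda(1)$. ∎

**Proof of Theorem 4.** Compare $\mathbf 0$ with the constant vector $\mathbf a=(t,0,\ldots,0)^\top$, where $0<t\le M$. Draw $u$ uniformly on $[0,1]$, independently of the data, and retain only $u$ and the observations within distance $h$ of it. The Kullback–Leibler divergence between the two resulting laws is at most $Cnht^2$.

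The event $\{\hat a(u)\ne0\}$ has probability at most $\epsilon$ under $\mathbf 0$. Let $q$ be its probability under $\mathbf a$. The data processing inequality gives

$$q\log(1/\epsilon)\le Cnht^2+\log2.$$

Choose $t^2=\min\{M^2,\log(1/\epsilon)/(4Cnh)\}$. Since $\epsilon\le1/16$, we obtain $q\le1/2$. The risk at $\mathbf a$ is therefore at least $\frac12t^2\min_uJ(u)$. ∎
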